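\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\polylog}{\operatorname{polylog}}
\allowdisplaybreaks

\begin{document}

\title{Amortized Privacy and Replicability:\\ A Direct Sum Theorem for Support-Monotone Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many users are needed to solve the same problem on each of $d$ attributes under $(\eps,\delta)$-differential privacy? We study this question for every problem over finite domains whose correct answers stay correct when the support of the data grows, such as the interior point problem. For large $d$, the answer is determined by the number $R$ of samples needed to solve one copy \emph{replicably}. If $R\ge3$ and $\delta\le c/n$ for a small constant $c$, then $n=\Omega(\sqrt{dR}/\eps)$ users are necessary. On arbitrary datasets, $\tilde O((\sqrt{dR}+Rd^{1/4})/\eps)$ users are sufficient. The bounds match up to polylogarithmic factors when $d\ge R^2$ and $\delta$ is polynomially small. It follows that dividing the privacy budget among the attributes is polynomially suboptimal for some problems, and that replicability itself obeys a direct sum theorem. It also follows that the interior point problem on $[u]^d$ needs $\sqrt{d\log^*u}/\eps$ users, up to a factor polynomial in $\log\log^*u$. The exact power of $\log^*u$ remains open.
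\end{abstract}

\section{Introduction}

Private algorithms for high-dimensional data often solve one small problem in every coordinate. Each user contributes to all coordinates, so the privacy budget is divided among them, and the sample size grows by a factor of about $\sqrt d$. The instance-optimal mean estimator of Huang, Liang and Yi \cite{HLY} is an example: it centers the data with $d$ private medians. They justify this step through the $d$-dimensional \emph{interior point problem}, which asks for a point in the bounding box of a dataset in $[u]^d$. Under $\rho$-concentrated differential privacy it requires $\Omega(\sqrt{d\log u/\rho})$ users, essentially $\sqrt d$ times the cost of one coordinate.

Their proof counts the entropy of the answer, and it does not survive the passage to $(\eps,\delta)$-differential privacy (DP). There a single coordinate costs only about $\log^*u$ users \cite{BNSV,CLNSS}, while fingerprinting gives a lower bound of about $\sqrt d$ that does not depend on $u$ \cite{BUV}. Do these two costs add or multiply? More generally, which property of a problem determines the cost of $d$ copies? We answer the second question for a broad class of problems and large $d$, and deduce that the two costs do not merely add.

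\subsection{Monotone Problems and Replicability}

A \emph{support-monotone problem}, or \emph{monotone problem} for short, consists of finite sets $\X,\Y$ and a nonempty set $G(U)\subseteq\Y$ of correct answers for each nonempty $U\subseteq\X$, such that
\[
U\subseteq U'\quad\Longrightarrow\quad G(U)\subseteq G(U').
\]
For a sequence $S$ we write $G(S)$ for $G(\mathrm{supp}(S))$. In the terminology of \cite{HLY}, an answer for an in-neighbor of a dataset is also an answer for the dataset. Examples include finding an interior point, a grid point in the convex hull, a nonzero vector in the span of nonzero vectors, or a point whose distance from the data is at most a given multiple of their diameter.

In the \emph{$d$-fold problem}, the dataset $\D\in\X^{n\times d}$ has one row per user, and the mechanism must return $y_j\in G(\D_j)$ for each column $\D_j$. Privacy protects entire rows. We will show that its cost is governed by a notion of stability due to Impagliazzo et al.\ \cite{ILPS}.

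\begin{definition}[Replicable sample complexity]\label{def:R}
$R=R(G)$ is the least $m$ for which there is an algorithm $\mathcal A(S;r)$, with input $S\in\X^m$ and random seed $r$, such that $\mathcal A(S;r)\in G(S)$ always, and for every distribution $P$ on $\X$,
\[
\Pr[\mathcal A(S;r)=\mathcal A(S';r)]\ge 3/4,
\]
where $S,S'\sim P^m$ and $r$ are independent.
\end{definition}

This definition mentions neither privacy nor multiple copies. If $N$ is the sample complexity of one copy under DP with constant $\eps$, then $R$ lies between $N$ and $N^2$ up to logarithmic factors \cite{GKM,BGH}. Composition solves the $d$-fold problem with $\tilde O(\sqrt d\,N/\eps)$ users.

\subsection{Our Results}

Throughout, $0<\eps\le1$ and $0<\delta\le1/10$. For every monotone problem with $R\ge3$, the number of users $n$ needed to solve the $d$-fold problem with probability $0.9$ satisfies
\begin{equation}\label{eq:main}
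c\cdot\min\left\{\frac{\sqrt{dR}}{\eps},\ \frac1\delta\right\}
\ \le\ n\ \le\
\frac{\sqrt{dR}+Rd^{1/4}}{\eps}\cdot\polylog\frac{dR}{\delta},
\end{equation}
where $c>0$ is an absolute constant (Theorems \ref{thm:upper} and \ref{thm:lower}). Hence, \emph{for $d\ge R^2$ and polynomially small $\delta$, the sample complexity is $\tilde\Theta(\sqrt{dR}/\eps)$.} Neither bound depends on $|\X|$ or $|\Y|$ except through $R$. The upper bound holds on every dataset. The lower bound holds even if the attributes are independent and only $90\%$ of the answers must be correct.

The characterization has the following consequences (Section \ref{sec:app}). (1) For $d\ge R^2$, the composition bound is tight exactly when $R$ is about $N^2$. We give a problem for which dividing the budget costs $\Omega(k\sqrt d/\eps)$ users, whereas $\tilde O(\sqrt{kd}/\eps)$ suffice. (2) Solving $k$ copies of any monotone problem with $R\ge3$ replicably takes $\tilde\Theta(kR)$ samples. (3) For $\delta\le c/n$, the interior point problem on $[u]^d$ needs $\sqrt{d\log^*u}/(\eps\polylog(\log^*u))$ users. Section \ref{sec:stat} extends both bounds to general statistical problems with independent attributes, with some slack in the accuracy.

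For the upper bound, we let random subsamples vote on the output of a replicable algorithm. One user can move the vote by about $R/n$, but the root mean square over users is only $\sqrt R/n$. We retire users once their accumulated influence is too large. The difficulty is that a user's influence depends on everyone else's data. We design a score that controls a user's effect both on the vote and on the scores of all other users. For the lower bound, we run the private mechanism on random mixtures of about $\eps^2n^2/d$ sample points per column. The mixtures let us replace a point continuously, and a Fisher information bound then shows that a typical column is answered replicably.

Two questions are left open. The bounds in \eqref{eq:main} need not match when $d<R^2$. Also, for the interior point problem we only locate $R$ between $\log^*u$ and $(\log^*u)^2$, up to lower-order factors.

\subsection{Related Work}

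Bun, Nissim and Stemmer \cite{BNS} studied the direct sum question for private learning. They showed that agnostically learning $d$ concepts needs about $\sqrt d$ samples for every nontrivial class, and that some classes avoid this cost in the realizable setting. Fingerprinting gives tight lower bounds for many particular tasks, and can be combined with reconstruction attacks for counting queries \cite{BUV,PTU,LT}. We are not aware of an earlier characterization of the cost of $d$ copies of a general problem in terms of a single copy. The model for such a statement is the theorem that information equals amortized communication \cite{BR}. We borrow from that area the device of embedding one instance among simulated ones \cite{BJKS}.

Ghazi, Kumar and Manurangsi \cite{GKM} and Bun et al.\ \cite{BGH} gave conversions between replicable and private algorithms, and the latter showed that their quadratic loss is unavoidable. For monotone problems, the case $d=1$ of \eqref{eq:main} recovers these conversions. Our point is that the quadratic gap closes, problem by problem, once privacy is amortized. Hopkins et al.\ \cite{HIKLY} studied how replicable sample complexity grows with the dimension for mean estimation and coin testing.

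Several of our tools are familiar. Releasing a stable vote of subsamples goes back to \cite{NRS,ST}. Retiring users who exhaust a budget appears in individual privacy accounting \cite{FZ}, where a user's cost is computable from their own record and the transcript. We also use dyadic counters \cite{CSS,DNPR}, and our scores are variants of the noisy influences of Boolean functions \cite{OD}. The weights in our lower bound follow the arcsine law used by Tardos \cite{Tardos}.

\section{Preliminaries}

\subsection{Differential Privacy}

Distributions $\mu,\nu$ are \emph{$(\eps,\delta)$-close} if $\mu(E)\le e^\eps\nu(E)+\delta$ and $\nu(E)\le e^\eps\mu(E)+\delta$ for all events $E$.

\begin{definition}[Differential privacy \cite{DR}]
A mechanism $M$ is $(\eps,\delta)$-DP if $M(\D)$ and $M(\D')$ are $(\eps,\delta)$-close whenever $\D$ and $\D'$ differ in one row.
\end{definition}

\begin{lemma}[Subsampling \cite{BBG}]\label{lem:sub}
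Running a $(1,\delta)$-DP mechanism on $n_0$ rows, drawn without replacement from $n\ge2n_0/\eps$ rows, is $(\eps,\delta)$-DP.
\end{lemma}

\begin{lemma}[Adaptive Gaussian composition; cf.\ \cite{FZ}]\label{lem:gauss}
Suppose that two processes generate a finite sequence whose $t$-th term, given the earlier terms, is Gaussian with variance $\sigma_t^2$ and with mean $\mu_t$ or $\mu'_t$, respectively. The means are functions of the earlier terms. If $\sum_t(\mu_t-\mu'_t)^2/\sigma_t^2\le\kappa$ on every sequence, then the processes are $(\kappa/2+\sqrt{2\kappa\ln(1/\delta)},\delta)$-close.
\end{lemma}
\begin{proof}
Let $u_t=(\mu_t-\mu'_t)/\sigma_t$. Under the first process, the log-likelihood ratio is $Z+\sum_tu_t^2/2$, where $Z=\sum_tu_t\xi_t$ and the $\xi_t$ are standard Gaussians. For $s>0$, the variable $\exp(sZ-s^2\sum_tu_t^2/2)$ has mean one, so $\E e^{sZ}\le e^{s^2\kappa/2}$. Apply Markov's inequality, and then exchange the two processes.
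\end{proof}

\subsection{Probabilistic Tools}

We identify distributions on finite sets with vectors, and write $\mathbf e_s$ for the point mass at $s$. Recall that $\TV(\mu,\nu)\le\|\sqrt\mu-\sqrt\nu\|_2$.

\begin{lemma}[Efron--Stein \cite{BLM}]\label{lem:ES}
Let $\theta$ have independent components, let $\theta'$ be an independent copy, and let $\theta^i$ be $\theta$ with its $i$-th component taken from $\theta'$. For every bounded vector-valued $a$, we have $\E\|a(\theta)-a(\theta')\|_2^2\le\sum_i\E\|a(\theta)-a(\theta^i)\|_2^2$.
\end{lemma}

\begin{lemma}[Correlated sampling \cite{KT}]\label{lem:CS}
For a finite set $\Y$, there is a sampler $\mathrm{CS}(\mu;r)\in\mathrm{supp}(\mu)$ such that for all distributions $\mu,\nu$ on $\Y$, $\mathrm{CS}(\mu;r)$ has law $\mu$ and $\Pr_r[\mathrm{CS}(\mu;r)\ne\mathrm{CS}(\nu;r)]\le2\TV(\mu,\nu)$.
\end{lemma}

\section{Our Method}

\subsection{Voting by Subsamples}\label{sec:vote}

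We first treat $\eps=1$. Let $\mathcal A$ be an algorithm as in Definition \ref{def:R} that uses $m$ samples. For a sufficiently large absolute constant $C$, set
\[
K=C\ln\frac{dm}{\delta},\qquad \tau=K^{-3},\qquad \Lambda=K^6,
\]
\[
n=\left\lceil400\left(K^3\sqrt{dm}+K^7md^{1/4}\right)\right\rceil,\qquad q=\frac{200m}{n},\qquad \lambda=\frac q{1-q}.
\]
Since $\lambda\le2q$, these choices give
\begin{equation}\label{eq:par}
\lambda\le K^{-7}d^{-1/4},\qquad \Lambda\lambda\le1/2,\qquad d\lambda\le n\tau^2 .
\end{equation}

Column $j$ receives an independent seed $r_j$. For a set of rows $S\subseteq[n]$, define $F_j(S)\in[0,1]^\Y$ by the following experiment. Give each row of $S$ an independent Poisson multiplicity with parameter $\nu=-\ln(1-q)$, conditioned to be positive, and put the resulting multiset in random order. If it has at least $m$ elements, run $\mathcal A(\cdot\,;r_j)$ on the column-$j$ entries of the first $m$. Otherwise return nothing. The vector $F_j(S)$ lists the probabilities of the answers, so $\|F_j(S)\|_2\le\|F_j(S)\|_1\le1$.

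The \emph{vote} of a set $W\subseteq[n]$ is
\[
p_j(W)=\E F_j(S),\qquad\text{where $S$ contains each row of $W$ independently with probability $q$}.
\]
For such an $S$, the multiplicities of the rows of $W$ are independent $\mathrm{Poisson}(\nu)$ variables. Thus $p_j(W)$ is the law of $\mathcal A(\cdot\,;r_j)$ on $m$ i.i.d.\ uniform rows of $W$, multiplied by $\Pr[\mathrm{Poisson}(\nu|W|)\ge m]$. If $|W|\ge n/2$, then $\nu|W|\ge100m$, and this factor is at least $0.99$.

\subsection{Influence Scores}

Fix a column and omit its index. For $A\subseteq[n]$, let
\[
\partial_Ap(W)=\sum_{B\subseteq A}(-1)^{|B|}p(W\setminus B).
\]
This vanishes unless $A\subseteq W$. For $z\notin A$, it satisfies
\begin{equation}\label{eq:diff}
\partial_Ap(W)-\partial_Ap(W\setminus\{z\})=\partial_{A\cup\{z\}}p(W).
\end{equation}
For rows $i\ne z$, with all three sums restricted to $|A|\le3$, define
\begin{align*}
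\Phi_i(W)&=\sum_{A\ni i}\Lambda^{|A|-1}\|\partial_Ap(W)\|_2^2,\\
\Psi_{i,z}(W)&=\sum_{A\supseteq\{i,z\}}\Lambda^{|A|-1}\|\partial_Ap(W)\|_2^2,\\
\Delta_{i,z}(W)&=\sum_{A\ni i,\ A\not\ni z}\Lambda^{|A|-1}\|\partial_{A\cup\{z\}}p(W)\|_2^2 .
\end{align*}
We call $\Phi_i$ the \emph{score} of row $i$. Its term $A=\{i\}$ is the squared effect of $i$ on the vote. Deleting $z$ changes the score of $i$ in two ways: the terms in $\Psi_{i,z}$ disappear, and the other terms move by an amount measured by $\Delta_{i,z}$. The next lemma charges both changes to the score of $z$.

\begin{lemma}\label{lem:score}
For every $W$ and $z$:
\begin{enumerate}
\item[(a)] $\sum_i\Phi_i(W)\le\lambda$;
\item[(b)] $\Psi_{i,z}(W)\le16\Lambda\lambda^4$ for each $i\neq z$, and $\sum_{i\ne z}\Psi_{i,z}(W)\le2\Phi_z(W)$;
\item[(c)] $\sum_{i\ne z}\Delta_{i,z}(W)\le2\Phi_z(W)/\Lambda+3\Lambda^2\lambda^4$.
\end{enumerate}
\end{lemma}
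\begin{proof}
For $S\subseteq W$, expand $F(S)=\sum_{A\subseteq W}\hat F(A)\prod_{i\in A}\chi_i(S)$, where $\chi_i(S)=(\mathbf 1[i\in S]-q)/\sqrt{q(1-q)}$. The products are orthonormal, so $\sum_A\|\hat F(A)\|_2^2\le1$. Deleting row $i$ fixes $\chi_i=-\sqrt\lambda$. Hence $p(W\setminus B)=\sum_{A\subseteq B}(-\sqrt\lambda)^{|A|}\hat F(A)$ for $B\subseteq W$, and inclusion--exclusion gives
\[
\partial_Ap(W)=\lambda^{|A|/2}\hat F(A).
\]

For (a), a set of size $k\ge1$ contributes at most $k\Lambda^{k-1}\lambda^k\|\hat F(A)\|_2^2\le\lambda\|\hat F(A)\|_2^2$, because $\Lambda\lambda\le1/2$.

For (b), let $D_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. We may assume $i,z\in W$. Then
\[
\Psi_{i,z}(W)\le\Lambda\lambda^2\sum_{A\supseteq\{i,z\}}\|\hat F(A)\|_2^2=\Lambda\lambda^2q^2(1-q)^2\,\E\|D_iD_zF\|_2^2\le16\Lambda\lambda^4 .
\]
Each term of $\Phi_z$ occurs in $\Psi_{i,z}$ for at most two rows $i$, which proves the second claim.

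For (c), a set $A\not\ni z$ is counted $|A|$ times. If $|A|\le2$, its term is $1/\Lambda$ times the term of $A\cup\{z\}$ in $\Phi_z$. The sets of size three contribute at most $3\Lambda^2\lambda^4\sum_B\|\hat F(B)\|_2^2$ in total.
\end{proof}

\subsection{The Mechanism}

Algorithm \ref{alg} processes the columns in order and maintains a set $W_j$ of active rows, which it never releases. We write $\Phi_{j,i}$ for the score of row $i$ in column $j$. A \emph{dyadic interval} is a subset of $[d]$ of the form $\{(a-1)2^b+1,\dots,a2^b\}$. There are at most $2d$ of them, and they have at most $K$ distinct lengths. Every prefix of $[d]$ is a disjoint union of at most $K$ of them.

\begin{algorithm}[htbp]
\caption{Voting with retirement of influential rows}\label{alg}
\begin{algorithmic}[1]
\STATE $W_1\leftarrow[n]$
\FOR{$j=1,\dots,d$}
\STATE draw the seed $r_j$
\STATE $\tilde a_j\leftarrow\|p_j(W_j)\|_\infty+\mathcal N(0,K^{-2})$
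\STATE $y_j\leftarrow$ an answer with the largest vote in $p_j(W_j)$ if $\tilde a_j\ge0.6$, and $y_j\leftarrow\bot$ otherwise
\FOR{each dyadic interval $J$ ending at $j$ and each $i\in[n]$}
\STATE $c_{J,i}\leftarrow\big(\tau^2+\sum_{l\in J}\Phi_{l,i}(W_l)\big)^{1/2}$ and $\tilde c_{J,i}\leftarrow c_{J,i}+\mathcal N(0,\tau^2K^{-2})$
\ENDFOR
\STATE $W_{j+1}\leftarrow\{i\in W_j:\tilde c_{J,i}\le3\tau\text{ for all dyadic $J$ ending at $j$}\}$
\ENDFOR
\RETURN $(y_1,\dots,y_d)$
\end{algorithmic}
\end{algorithm}

Call a noise variable \emph{small} if it is within $\sqrt K$ standard deviations of zero. Small noise is at most $0.02$ in $\tilde a_j$ and at most $\tau$ in $\tilde c_{J,i}$. All the noise is small except with probability at most $6dn\,e^{-K/2}\le\delta_0:=\delta/20$.

\begin{lemma}\label{lem:priv}
Algorithm \ref{alg} is $(1,\delta)$-DP. This holds for any nonnegative vectors $F_j(S)$ with $\|F_j(S)\|_1\le1$ that depend on the data only through the rows in $S$.
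\end{lemma}
\begin{proof}
Fix $\D$ and a row $z$. We compare the real run with a \emph{reference run} that starts from $W_1=[n]\setminus\{z\}$ and therefore never reads row $z$. Condition on the seeds and on the noise in all the $\tilde c_{J,z}$, and suppose that this noise is small. The \emph{view} is the sequence of all $\tilde a_j$ and all $\tilde c_{J,i}$ with $i\ne z$.

The part of a view that precedes column $j$ determines which rows other than $z$ are active. By induction, it also determines whether $z$ is active in the real run. Thus every view defines sets $W_j$ such that the real run computes its means from $W_j$, and the reference run computes them from $W_j\setminus\{z\}$. We bound the differences between these means for an arbitrary view.

\emph{The total score of $z$.} Let $j$ be the last column with $z\in W_j$. Every dyadic $J\subseteq[j-1]$ has $c_{J,z}\le4\tau$, so the scores of $z$ on $J$ sum to at most $15\tau^2$. Column $j$ adds at most $\lambda\le\tau^2$, and later columns add nothing. Therefore
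\[
T:=\sum_{l=1}^d\Phi_{l,z}(W_l)\le16K\tau^2 .
\]

\emph{The votes.} The two means of $\tilde a_j$ differ by at most $\|\partial_{\{z\}}p_j(W_j)\|_2\le\Phi_{j,z}(W_j)^{1/2}$. So the votes contribute at most $K^2T\le16K^{-3}$ to the sum in Lemma \ref{lem:gauss}.

\emph{The other scores.} For $i\ne z$, let $\psi_{J,i}$ and $\Delta_{J,i}$ be the sums of $\Psi_{i,z}(W_l)$ and $\Delta_{i,z}(W_l)$ over the columns $l\in J$. The two means of $\tilde c_{J,i}$ have the form
\[
c_{J,i}=\sqrt{\tau^2+\|v\|_2^2+\psi_{J,i}},\qquad c'_{J,i}=\sqrt{\tau^2+\|v'\|_2^2}.
\]
Here $v$ lists the vectors $\Lambda^{(|A|-1)/2}\partial_Ap_l(W_l)$ for $l\in J$ and $|A|\le3$ with $i\in A$ and $z\notin A$, and $v'$ lists the same vectors at $W_l\setminus\{z\}$. By \eqref{eq:diff}, $\|v-v'\|_2^2=\Delta_{J,i}$. Hence $|c_{J,i}-c'_{J,i}|\le\psi_{J,i}/(2\tau)+\Delta_{J,i}^{1/2}$. Sum the squares over $i\ne z$ and over the dyadic intervals of one length. By Lemma \ref{lem:score} and \eqref{eq:par},
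\begin{align*}
\sum_{J,i}(c_{J,i}-c'_{J,i})^2
&\le\frac{\max_{J,i}\psi_{J,i}}{2\tau^2}\sum_{J,i}\psi_{J,i}+2\sum_{J,i}\Delta_{J,i}\\
&\le\frac{16d\Lambda\lambda^4\,T}{\tau^2}+\frac{4T}{\Lambda}+6d\Lambda^2\lambda^4\\
&\le256K^{-21}+64K^{-11}+6K^{-16}\ \le\ 65K^{-11}.
\end{align*}
There are at most $K$ lengths, and the variance is $\tau^2K^{-2}=K^{-8}$. So these terms contribute at most $65K^{-2}$.

Lemma \ref{lem:gauss} now applies with $\kappa=1/K$, and shows that the two views are $(1/2,\delta_0)$-close.

\emph{The output.} Suppose that all noise is small and $\tilde a_j\ge0.6$. Then the winning answer has vote at least $0.58$. Deleting $z$ changes each entry of the vote by at most $\sqrt\lambda\le0.02$. In either run, $y_j$ is therefore the unique answer whose entry in $p_j(W_j\setminus\{z\})$ exceeds $1/2$. So when the noise is small, both runs output the same function of the view. Adding the probabilities of large noise shows that their outputs are $(1/2,5\delta_0)$-close.

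Two datasets that differ in row $z$ have the same reference run. Their outputs are thus $(1,5(1+\sqrt e)\delta_0)$-close, and $5(1+\sqrt e)\delta_0\le\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every monotone problem and every $d\ge1$, there is an $(\eps,\delta)$-DP mechanism for the $d$-fold problem that uses
\[
O\left(\frac{\sqrt{dR}+Rd^{1/4}}{\eps}\cdot\log^8\frac{dR}\delta\right)
\]
rows. On every dataset, it answers all $d$ columns correctly with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Repeat each column $h=\lceil4\ln(2d/\delta)\rceil$ times, and run Algorithm \ref{alg} with $m=R$ on the resulting $dh$ columns. For each original column, return the first answer other than $\bot$, if there is one. This is $(1,\delta)$-DP by Lemma \ref{lem:priv}.

Suppose that all noise is small. A retired row has $c_{J,i}>2\tau$ for some $J$, so its total score exceeds $3\tau^2$. By Lemma \ref{lem:score}(a) and \eqref{eq:par}, the scores of all rows in all columns sum to at most $n\tau^2$. Thus at most $n/3$ rows retire. Moreover, every answer other than $\bot$ has a positive vote. It is then an output of $\mathcal A$ on entries of its column, and it is correct by monotonicity.

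Call $r_j$ \emph{decisive} if $\mathcal A(\cdot\,;r_j)$ returns some fixed answer with probability at least $2/3$ on i.i.d.\ rows of $W_j$. The largest probability of an answer is at least the collision probability, whose expectation over $r_j$ is at least $3/4$. Since $r_j$ is independent of $W_j$, it is decisive with probability at least $1/4$ given any past with $|W_j|\ge n/2$. Hence, with probability at least $1-d(3/4)^h\ge1-\delta/2$, every original column has a copy for which either $|W_j|<n/2$ or $r_j$ is decisive. With small noise the first case cannot occur, and in the second $\tilde a_j\ge0.99\cdot\frac23-0.02>0.6$. This proves correctness.

Finally, apply Lemma \ref{lem:sub}. By monotonicity, correct answers for the subsample are correct for $\D$.
\end{proof}

\begin{remark}
The mechanism needs only black-box access to $\mathcal A$. Its Gaussian means are $\mathrm{poly}(n,d)$-Lipschitz functions of the vectors $p_j(W_j\setminus B)$ with $|B|\le3$. Averaging $s$ independent trials estimates such a vector with mean squared $\ell_2$ error at most $1/s$. By coupling the Gaussians step by step, $\mathrm{poly}(n,d,1/\delta)$ calls to $\mathcal A$ reproduce the output to within total variation distance $\delta$.
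\end{remark}

\section{Lower Bounds}\label{sec:lb}

Let $M$ be an $(\eps,\delta)$-DP mechanism on $\X^{n\times d}$ with outputs in $\Y^d$. We use it only on i.i.d.\ rows, so we may assume that it first permutes its rows at random. The proof has three steps: (1) the information that $M$ reveals about a row is shared among the columns; (2) as a result, $M$ barely notices when a small sample that generates one column is redrawn; (3) this yields a replicable algorithm.

For a product distribution $P_1\otimes\dots\otimes P_d$, let $Q$ be the law of the output of $M$ on $n$ i.i.d.\ rows. Let $Q^{j,s}$ be its law when entry $j$ of the first row is set to $s$.

\begin{lemma}\label{lem:bessel}
We can write $Q^{j,s}(y)-Q(y)=\varphi_{j,s}(y)Q(y)+v_{j,s}(y)$, where $\|v_{j,s}\|_1\le4\delta$ and the numbers $I_j(s)=\sum_y\varphi_{j,s}(y)^2Q(y)$ satisfy
\[
\sum_{j=1}^d\E_{s\sim P_j}I_j(s)\le4\eps^2 .
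\]
\end{lemma}
\begin{proof}
Let $Q^x$ be the law of the output when the entire first row is $x$. It is $(\eps,\delta)$-close to $Q$. Clipping $Q^x(y)$ to the interval $[e^{-\eps}Q(y),e^\eps Q(y)]$ gives $Q^x-Q=\varphi_xQ+v_x$, with $|\varphi_x(y)|\le2\eps$ and $\|v_x\|_1\le2\delta$. Draw $x$ from the product distribution, and put
\[
\varphi_{j,s}=\E[\varphi_x\mid x_j=s]-\E\varphi_x,\qquad v_{j,s}=\E[v_x\mid x_j=s]-\E v_x,
\]
where conditioning means averaging over the other entries. The decomposition holds because $\E Q^x=Q$. For fixed $y$, the variables $\varphi_{j,x_j}(y)$ are the projections of $\varphi_x(y)$ onto $d$ mutually orthogonal subspaces of $L^2$, since the $x_j$ are independent. Bessel's inequality gives $\sum_j\E\varphi_{j,x_j}(y)^2\le4\eps^2$. Now average over $y\sim Q$.
\end{proof}

We next turn a sample into a distribution in a way that allows its points to be exchanged continuously. A \emph{unit} drawn from $P$ is a triple $(s,s',t)$ of independent variables, with $s,s'\sim P$ and $t$ uniform in $[0,\pi/2]$. A list $\theta$ of $m$ units defines
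\begin{equation}\label{eq:mix}
P_\theta=\frac1m\sum_{i=1}^m\left(\cos^2t_i\cdot\mathbf e_{s_i}+\sin^2t_i\cdot\mathbf e_{s'_i}\right).
\end{equation}
For $\Theta=(\theta_1,\dots,\theta_d)$, let $Q_\Theta$ be the law of the output of $M$ on $n$ i.i.d.\ rows from $P_{\theta_1}\otimes\dots\otimes P_{\theta_d}$.

\begin{lemma}\label{lem:stable}
Fix $P_1,\dots,P_d$. Let each $\theta_j$ consist of $m$ units drawn from $P_j$, all independently, and let $\Theta^{(j)}$ be $\Theta$ with $\theta_j$ redrawn. Then
\[
\frac1d\sum_{j=1}^d\E\,\TV(Q_\Theta,Q_{\Theta^{(j)}})\ \le\ \eta:=\left(\frac{360\,\eps^2n^2}{md}+510\,n\delta\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
We begin with a scalar inequality. Let $f\ge0$ be continuously differentiable on $[0,\pi/2]$, with $f'=af+b$ for functions $a,b$. For any $V>\int|b|$, the derivative of $\sqrt{f+V}$ is at most $|a|\sqrt f/2+|b|/(2\sqrt V)$ in absolute value. Also $0\le\sqrt{f+V}-\sqrt f\le\sqrt V$. Hence $|\sqrt{f(t)}-\sqrt{f(0)}|\le\frac12\int|a|\sqrt f+\frac32\sqrt V$. Let $V$ decrease to $\int|b|$, square, and use the Cauchy--Schwarz inequality. With $\E_t$ denoting the average over $[0,\pi/2]$, we get
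\begin{equation}\label{eq:path}
\sup_t\left(\sqrt{f(t)}-\sqrt{f(0)}\right)^2\le\frac{\pi^2}8\E_t[a^2f]+\frac{9\pi}4\E_t|b| .
\end{equation}

Consider the $i$-th unit $(s,s',t)$ of $\theta_j$. Fix everything except $t$, and write $Q_t$ for $Q_\Theta$. The $n$ rows contribute equally to the derivative, so
\[
\frac{dQ_t}{dt}=\frac{2n\sin t\cos t}{m}\left(Q^{j,s'}-Q^{j,s}\right).
\]
Here and below, the quantities of Lemma \ref{lem:bessel} refer to the current distribution $P_{\theta_1}\otimes\dots\otimes P_{\theta_d}$. By that lemma, the derivative at $y$ equals $a_yQ_t(y)+b_y$, where $\sum_y|b_y|\le8n\delta/m$ and
\[
\sum_ya_y^2Q_t(y)\le\frac{8n^2\sin^2t\cos^2t}{m^2}\big(I_j(s)+I_j(s')\big)
\le\frac{8n^2}{m^2}\left(\cos^2t\cdot I_j(s)+\sin^2t\cdot I_j(s')\right).
\]
Sum \eqref{eq:path} over $y$ and average over the remaining variables. This gives
\[
\E\sup_t\left\|\sqrt{Q_t}-\sqrt{Q_0}\right\|_2^2\le e_{j,i}:=\frac{\pi^2n^2}{m^2}\E\left[\cos^2t\cdot I_j(s)+\sin^2t\cdot I_j(s')\right]+\frac{18\pi n\delta}m .
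\]
By \eqref{eq:mix}, the bracketed expressions sum over $i$ to $m\,\E_{x\sim P_{\theta_j}}I_j(x)$. Lemma \ref{lem:bessel} therefore implies
\[
\sum_{j,i}e_{j,i}\le\frac{4\pi^2\eps^2n^2}m+18\pi n\delta d .
\]

Now replace the unit $(s,s',t)$ by an independent unit $(\sigma,\sigma',t')$ in three moves:
\[
(s,s',t)\to(s,s',0)\equiv(s,\sigma,0)\to(s,\sigma,\pi/2)\equiv(\sigma,\sigma',0)\to(\sigma,\sigma',t').
\]
Units joined by $\equiv$ give the same distribution in \eqref{eq:mix}. Each move changes only the angle of a unit whose pair of points has law $P_j^2$ and is independent of the other units. So the replacement changes $\sqrt{Q_\Theta}$ by at most $9e_{j,i}$ in mean square. Applying Lemma \ref{lem:ES} to the units of $\theta_j$, with the other columns fixed, we obtain
\[
\sum_j\E\left\|\sqrt{Q_\Theta}-\sqrt{Q_{\Theta^{(j)}}}\right\|_2^2\le9\sum_{j,i}e_{j,i}\le d\eta^2 .
\]
The lemma follows from Jensen's inequality.
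\end{proof}

\begin{theorem}\label{thm:lower}
Let $C_0=2\cdot10^6$ and $\delta\le1/(C_0n)$. Let $M$ be an $(\eps,\delta)$-DP mechanism for the $d$-fold version of a monotone problem. Suppose that on $n$ i.i.d.\ rows from any product distribution, the expected fraction of columns that it answers incorrectly is at most $0.1$. Then
\[
R\le2\left\lceil C_0\,\eps^2n^2/d\right\rceil .
\]
In particular, if $R\ge3$, then $n=\Omega(\sqrt{dR}/\eps)$.
\end{theorem}
\begin{proof}
Let $m=\lceil C_0\eps^2n^2/d\rceil$, so that $\eta\le1/40$. For a map $B$ from $\X^{2m}$ to distributions on $\Y$, and a distribution $P$ on $\X$, define
\[
\ell(B,P)=2\Pr_{S,\ y\sim B(S)}[y\notin G(S)]+2\,\E_{S,S'}\TV(B(S),B(S')),\qquad S,S'\sim P^{2m}.
\]

Given a finitely supported prior $\Pi$ over distributions $P$, let $B_\Pi(S)$ be the law of the output of the following procedure. Choose $j\in[d]$ uniformly. Form $\theta_j$ by pairing up the points of $S$ and drawing $m$ angles. For each $l\ne j$, draw $P_l\sim\Pi$ and then draw $\theta_l$ from $P_l$. Run $M$ on $n$ rows from $P_{\theta_1}\otimes\dots\otimes P_{\theta_d}$, and return its $j$-th answer.

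If $P\sim\Pi$ and $S\sim P^{2m}$, then $\Theta$ is independent of $j$. The answer is thus correct for column $j$ with probability at least $0.9$. All entries of that column belong to $S$, so a correct answer lies in $G(S)$. By the convexity of $\TV$, data processing, and Lemma \ref{lem:stable}, we also have $\E\,\TV(B_\Pi(S),B_\Pi(S'))\le\eta$. Hence $\E_{P\sim\Pi}\,\ell(B_\Pi,P)\le0.2+2\eta\le1/4$.

The maps $B$ form a compact convex set, on which every $\ell(\cdot,P)$ is convex and continuous. By the minimax theorem, a single $B$ has $\ell(B,P)\le1/4$ for all $P$. Let $\mathcal A(S;r)$ be $\mathrm{CS}(B(S);r)$ if this lies in $G(S)$, and an arbitrary element of $G(S)$ otherwise. This algorithm is always correct. By Lemma \ref{lem:CS} and a union bound, two runs disagree with probability at most $\ell(B,P)\le1/4$. So $R\le2m$.

If $R\ge3$, then $m\ge2$, and hence $R\le4C_0\eps^2n^2/d$.
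\end{proof}

\section{Extension to Statistical Problems}\label{sec:stat}

Monotonicity was used only to transfer correctness between a dataset and its subsamples. Consider now an arbitrary \emph{statistical problem}, which assigns a set $H(P)\subseteq\Y$ of correct answers to every distribution $P$ on $\X$, with $\X$ and $\Y$ finite. Let $R_\beta(H)$ be the least sample size at which some algorithm satisfies
\[
\Pr[\mathcal A(S;r)=\mathcal A(S';r)\in H(P)]\ge1-\beta\qquad\text{for all }P.
\]
In the $d$-fold problem, the rows are i.i.d.\ from an arbitrary product distribution $P_1\otimes\dots\otimes P_d$, and $y_j$ is correct if it lies in $H(P_j)$.

Say that $H'$ is an \emph{$(m_0,\gamma)$-relaxation} of $H$ if $\Pr[H(P_\theta)\subseteq H'(P)]\ge1-\gamma$ for all $P$, whenever $\theta$ consists of $m\ge m_0$ units drawn from $P$. For example, let $H$ and $H'$ ask for a hypothesis with excess error $\alpha$ and $2\alpha$, respectively, in a class of VC dimension $v$. Uniform convergence then gives $m_0=O(v/\alpha^2)$ for constant $\gamma$.

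\begin{theorem}\label{thm:stat}
(a) There is an $(\eps,\delta)$-DP mechanism for the $d$-fold problem that errs on each column with probability at most $3\beta+\delta$. Its number of rows is that of Theorem \ref{thm:upper}, with $R_\beta(H)$ in place of $R$.

(b) Suppose that an $(\eps,\delta)$-DP mechanism with $n$ rows errs on an expected fraction at most $\beta$ of the columns, for every product distribution. If $\delta\le\gamma^2/(4080n)$ and $H'$ is an $(m_0,\gamma)$-relaxation of $H$, then
\[
R_{\beta+2\gamma}(H')\le2\max\left\{m_0,\left\lceil\frac{2880\,\eps^2n^2}{\gamma^2d}\right\rceil\right\}.
\]
\end{theorem}
\begin{proof}
(a) Run Algorithm \ref{alg} with $m=R_\beta(H)$. Let $F_j(S)$ be the law of $\mathcal A(\cdot\,;r_j)$ on $m$ rows drawn from $S$ without replacement, or zero if $|S|<m$. Lemmas \ref{lem:priv} and \ref{lem:sub} give privacy.

For a fixed row $i$, the scores $\Phi_{j,i}([n])$ are independent across $j$ and lie in $[0,\lambda]$. By Lemma \ref{lem:score}(a) and the exchangeability of the rows, their sum has mean at most $d\lambda/n\le\tau^2$. By the Chernoff bound, it exceeds $3\tau^2$ with probability at most $e^{-\tau^2/\lambda}\le e^{-K}$. So with probability at least $1-\delta$, all noise is small and no row ever retires.

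Let $y^*$ be the most likely correct output of $\mathcal A(\cdot\,;r_j)$ under $P_j^m$. Its probability, averaged over $r_j$, is at least $1-\beta$. Let $Z\in[0,1]$ be the vote for $y^*$ in $p_j([n])$, divided by $\Pr[|S|\ge m]\ge0.99$. Then $\E Z\ge1-\beta$, so $\Pr[Z<2/3]\le3\beta$. Outside these bad events, the algorithm returns $y_j=y^*$.

(b) Let $m$ be the stated maximum, so that $\eta\le\gamma/2$. Repeat the proof of Theorem \ref{thm:lower} with $\ell(B,P)=\Pr[y\notin H'(P)]+2\,\E\,\TV(B(S),B(S'))$. The answer of $B_\Pi$ lies in $H(P_{\theta_j})\subseteq H'(P)$ except with probability $\beta+\gamma$. Hence $\E_\Pi\,\ell(B_\Pi,P)\le\beta+2\gamma$. The minimax theorem and Lemma \ref{lem:CS} complete the proof.
\end{proof}

Part (b) is informative when $R_{\beta+2\gamma}(H')>2m_0$, that is, when replicability costs more than generalization.

\section{Applications}\label{sec:app}

In this section, a mechanism \emph{solves} a problem if it succeeds with probability $0.9$ on every dataset.

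\subsection{Dividing the Budget Can Be Polynomially Suboptimal}

Let $k\ge4$, $|\X|\ge10k$ and $\Y=\X\cup\{*\}$. In the \emph{$k$-support problem}, $G(U)=U$ if $|U|\le k$, and $G(U)=\Y$ otherwise. That is, one must name a value that occurs in a column, provided that the column has at most $k$ distinct values.

\begin{corollary}\label{cor:support}
The $k$-support problem has $R=\Theta(k)$. For $d\ge k^2$, its $d$-fold version can therefore be solved with $\tilde O(\sqrt{kd}/\eps)$ rows, and it needs $\Omega(\sqrt{kd}/\eps)$ rows if $\delta\le1/(C_0n)$. For such $\delta$, solving even one column under $(\eps/\sqrt d,\delta)$-DP needs $\Omega(k\sqrt d/\eps)$ rows.
\end{corollary}
\begin{proof}
If $P$ is uniform on $k$ values, a correct algorithm returns a value from its sample. For a fixed seed, each answer then has probability at most $m/k$. Hence $R\ge3k/4$.

For the upper bound on $R$, let $t(P)$ be the mass of $P$ outside its $k$ heaviest values, and define
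\[
\kappa(P)=\min\{1,8t(P)\},\qquad B(P)=(1-\kappa(P))P+\kappa(P)\mathbf e_* .
\]
Let $P_S$ be the empirical distribution of $S\sim P^m$. Every answer in the support of $B(P_S)$ is correct for $S$. Put $\xi=\sqrt k\,\|P_S-P\|_2$, so that $\E\xi\le\sqrt{k/m}$. The restriction of $P_S-P$ to any $k$ values has $\ell_1$ norm at most $\xi$. Thus $|t(P_S)-t(P)|\le\xi$ and $\|P_S-P\|_1\le2\xi+2t(P)$, which gives
\[
\|B(P_S)-B(P)\|_1\le16\xi+(1-\kappa(P))(2\xi+2t(P))\le18\xi+1/16 .
\]
For $m=288^2k$, we get $\E\,\TV(B(P_S),B(P_{S'}))\le1/8$. Lemma \ref{lem:CS} then shows that $R\le m$. The bounds for the $d$-fold problem follow from Theorems \ref{thm:upper} and \ref{thm:lower}.

For the last claim, let $g=\lfloor\sqrt d/\eps\rfloor$ and suppose that $n\le kg$. Split the rows into at most $k$ groups of size at most $g$, and give each group an independent uniform value in $\X$. By group privacy, the mechanism returns the value of a group of size $g'$ with probability at most $e/|\X|+eg'\delta$. Its success probability is then at most $ek/|\X|+en\delta<0.9$.
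\end{proof}

\subsection{A Direct Sum Theorem for Replicability}

The $k$-fold version $G^k$ of a monotone problem is itself a monotone problem, with records in $\X^k$. A union bound over the copies typically loses a factor of $k^2$ in replicable sample complexity, and better composition by way of privacy was considered in \cite{BGH}. The main point of the next statement is its lower bound, which holds for each problem separately.

\begin{corollary}\label{cor:rep}
If $G$ is monotone and $R=R(G)\ge3$, then $R(G^k)$ equals $kR$ up to a factor $\polylog(kR)$.
\end{corollary}
\begin{proof}
Write $R_k=R(G^k)$. Take $d=(R+R_k)^2$, $\eps=1$ and $\delta=(Ckd)^{-2}$, where $C$ is large enough that $\delta\le1/(C_0n)$ for both mechanisms below. Observe that $d$ copies of $G^k$ are the same as $dk$ copies of $G$. Theorem \ref{thm:upper} for $G$ solves them with $\tilde O(\sqrt{dkR})$ rows, so Theorem \ref{thm:lower} for $G^k$ gives $R_k=\tilde O(kR)$. Theorem \ref{thm:upper} for $G^k$ solves them with $\tilde O(\sqrt{dR_k})$ rows, so Theorem \ref{thm:lower} for $G$ gives $kR=\tilde O(R_k)$. The hidden factors are polylogarithmic in $k(R+R_k)$. By the first bound, they are polylogarithmic in $kR$.
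\end{proof}

\subsection{The Interior Point Problem in $d$ Dimensions}

We return to the problem of \cite{HLY}. Let $R_u$ be the replicable sample complexity of the problem $G(U)=\{y\in[u]:\min U\le y\le\max U\}$, and let $L=\log^*u$. We use two known facts about a single column. Solving it with probability $3/4$ under $(0.1,1/(50n^2))$-DP requires $n=\Omega(L)$ \cite{BNSV}. It can be solved with probability $0.9$ under $(1,\delta)$-DP using $O(L\log^2(L/\delta))$ rows \cite{CLNSS}.

\begin{corollary}\label{cor:ip}
For all sufficiently large $u$, we have $\Omega(L/\log^8L)\le R_u\le O(L^2\log^4L)$. For every $d\ge1$, an $(\eps,\delta)$-DP mechanism with $\delta\le1/(C_0n)$ that solves the interior point problem on $[u]^d$ needs
\[
n=\Omega\left(\frac{\sqrt{dR_u}}{\eps}\right)=\Omega\left(\frac{\sqrt{d\log^*u}}{\eps\,\log^4(\log^*u)}\right).
\]
If $d\ge R_u^2$, then $\tilde O(\sqrt{dR_u}/\eps)$ rows suffice.
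\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:upper} with $d=1$, $\eps=0.1$ and $\delta=(CR_u)^{-3}$ for a large constant $C$. The mechanism uses $n=O(R_u\log^8(2R_u))$ rows, and $\delta\le1/(50n^2)$. The first fact then gives the lower bound on $R_u$. For the upper bound, apply Theorem \ref{thm:lower} with $d=1$ to the mechanism in the second fact, with $\delta=(CL)^{-2}$. The remaining claims are Theorems \ref{thm:lower} and \ref{thm:upper} for general $d$.
\end{proof}

The lower bound loses no factor that depends on $d$. So the coefficient of $\sqrt d$ must grow with the size of the domain, as it does under concentrated privacy. Whether it grows like $\sqrt{\log^*u}$, like $\log^*u$, or in between is now a question about replicability in one dimension, up to the polylogarithmic factor in Theorem \ref{thm:upper}.

\end{document}
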